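# Finite-Sample Confidence Intervals for Quantile Sensitivities

Claude

*Autonomous unpublished manuscript*

Confidence intervals for quantile sensitivities usually rest on a central limit theorem and on smoothness conditions that a user can rarely check. We construct intervals whose coverage holds at every sample size. We assume instead that the input has a log-concave density, and that the performance is either linear in the input or jointly convex in the input and the parameter.

For linear models, we prove that the bias from smoothing pathwise derivatives is controlled by the curvature of the log-density of the output, which the data can bound. Up to logarithmic factors, the resulting interval has length $O(n^{-1/3})$ at every quantile level and $O(n^{-2/5})$ at almost every level. For every log-concave output density, there is a model at which no valid interval is shorter by more than logarithmic factors.

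For convex models with continuously distributed output, we bound the length at almost every parameter and level. It is $O_P(n^{-1/3})$ for black-box replications with finite variance, and this order cannot be improved in general. It is $O_P(n^{-1/2})$, using $O(n\log n)$ runs, when the input density is known and the inputs can be chosen.

*Subject classifications:* quantile; value-at-risk; sensitivity analysis; confidence intervals; log-concavity.

## 1. Introduction

Value-at-risk, project deadlines and service-level targets are quantiles of random performances. Their derivatives with respect to model parameters determine how capital is allocated among assets and where extra capacity is most useful. Because these derivatives are estimated from random samples, decisions based on them need error bounds.

For the quantile itself, two order statistics give a confidence interval that is valid at every sample size. The sensitivity is harder, because it is an expectation conditional on an event of probability zero. General-purpose estimators smooth over a neighborhood of that event, and their confidence intervals ignore the resulting bias. This is justified in the limit, but the sample size it requires depends on derivatives of unknown functions.

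We ask whether the bias can be bounded from the data, under conditions that can be read from the description of the model. We also ask how short the resulting intervals can be.

### 1.1. Literature Review

Our work connects two lines of research: estimation of quantile sensitivities and inference under shape constraints.

Gourieroux et al. (2000) and Tasche (2001) express portfolio quantile sensitivities as conditional expectations. Hong (2009) proves this representation for general performances, and observes that its continuity assumptions are hard to check. He shows that the infinitesimal-perturbation-analysis (IPA) estimator is inconsistent, and obtains asymptotic intervals by batching, at a rate slower than $n^{-1/3}$. Liu and Hong (2009) reach $n^{-2/5}$ by kernel smoothing. Asimit et al. (2019) and Gribkova et al. (2023) study related estimators for capital allocation, and Jiang and Fu (2016) treat dependent data. Conditional Monte Carlo and likelihood ratio methods reach $n^{-1/2}$ by using the input law and the analytical form of the model (Fu et al. 2009, Peng et al. 2017). For black-box models, Cao et al. (2026) obtain finite-difference rates arbitrarily close to $n^{-1/3}$. To our knowledge, this literature contains no shrinking interval with guaranteed finite-sample coverage over a nonparametric class of models.

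Low (1997) shows that a valid interval generally cannot adapt to unknown smoothness. Shape constraints make adaptation possible; see Dümbgen (2003) and Cai et al. (2013) for convex regression, and Walther et al. (2022) for univariate log-concave densities. From these papers we borrow the use of local averages to bound curvature, and the perturbation of a convex function in lower bounds. Their results do not apply directly, because the conditional expectation that defines a quantile sensitivity need not be monotone, convex or concave.

We also use three classical tools: the theorem of Prékopa (1973), the transport argument of Henstock and Macbeath (1953) and McCann (1997), and integration along rays (Deák 1980, van Ackooij and Henrion 2014).

### 1.2. Contributions and Organization

We show that each of the three rates in the literature can be obtained with finite-sample coverage when the input is log-concave. No procedure below needs a bound on a density or a derivative. Coverage holds at every parameter $\theta$ and level $\alpha$, and the lengths are as follows.

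| Model | Data | Length |
|---|---|---|
| Linear | $n$ outputs and their pathwise derivatives | $O(n^{-1/3})$ at every $\alpha$ and $O(n^{-2/5})$ at almost every $\alpha$, up to logarithms |
| Convex, continuous output with finite variance | $4n$ black-box runs, using common random numbers | $O_P(n^{-1/3})$ at almost every $(\theta,\alpha)$ |
| Convex, continuous output, known input density | $O(n\log n)$ runs at chosen inputs | $O_P(n^{-1/2})$ at almost every $(\theta,\alpha)$ |

The first two rows have matching lower bounds, up to logarithms in the first row. There the match holds separately for every log-concave output density. Thus the worst-case difficulty of the problem is determined by the one-dimensional output distribution, whatever the number of inputs and their dependence.

We state the problem in §2. In §3, we prove the inequality that bounds the smoothing bias. We turn it into an interval in §4 and determine the optimal length in §5. In §6, we treat convex models. We give examples in §7, discuss the steady state in §8, and conclude in §9.

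## 2. Problem Definition

Let $h(\theta,X)$ be a real-valued performance, where $\theta$ lies in an open interval $\Theta$ and $X$ is a random vector in $\mathbb R^d$. Let
$$F(t;\theta)=\Pr\{h(\theta,X)\le t\},\qquad q_\alpha(\theta)=\inf\{t:F(t;\theta)\ge\alpha\},\qquad 0<\alpha<1.$$
We fix $\theta$, and write $Y=h(\theta,X)$ and $q=q_\alpha(\theta)$. We write $D=\partial_\theta h(\theta,X)$ when this derivative exists.

Fix $n\ge2$ and $0<\beta<1$. A random interval is *valid* for a class of models if, under each of them, it contains $q'_\alpha(\theta)$ with probability at least $1-\beta$. If only one-sided derivatives exist, it must contain both. The interval may be the whole line.

Qualitative smoothness does not yield useful valid intervals. Let $h=X_1+\theta X_2$, with independent standard normal inputs, and let $\theta=0$. Replace $X_2$ by $X_2+\Lambda\chi((X_1-q)/\epsilon)$, where $\chi$ is a smooth bump with $\chi(0)=1$. The model remains smooth and its sensitivity becomes $\Lambda$, but an observation changes only with probability $O(\epsilon)$. Letting $\epsilon\to0$ shows that, under the original model, a valid interval contains each $\Lambda$ with probability at least $1-\beta$. Its expected length is therefore infinite.

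We use the following structural assumptions instead. Assumptions 2 and 3 are alternatives.

**Assumption 1.** *$X$ has a log-concave density $\rho$, with support $\mathcal X$.*

**Assumption 2 (linear model).** *$h(\theta,x)=u(\theta)+v(\theta)^\top x$, where $u$ and $v$ are differentiable and $v(\theta)\ne0$.*

**Assumption 3 (convex model).** *$h$ is jointly convex on $\Theta\times\mathcal X$.*

Assumption 1 allows dependent inputs and discontinuous densities. We use three standard facts about log-concavity.

- **(F1)** Marginals of log-concave functions are log-concave, as are affine images of log-concave laws (Prékopa 1973).
- **(F2)** A log-concave density is positive and continuous in the interior of its support, and is bounded by $c_1e^{-c_2|x|}$ for some $c_1,c_2>0$.
- **(F3)** A real log-concave variable $\xi$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\Pr\{|\xi-\mathrm E\xi|>x\}\le e^{1-x/\sigma}$ (Lovász and Vempala 2007, Lemmas 5.5 and 5.7).

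All our lower bounds use the following two-point argument.

**Lemma 1.** *Let $\beta\le1/4$. Suppose that two models have sensitivities that differ by $\gamma$, and that the laws of their data are within $1/4$ in total variation. Then, under the first model, any interval valid for both has length at least $\gamma$ with probability at least $1/4$.*

**Proof.** Under the first model, the interval contains both sensitivities with probability at least $1-2\beta-1/4$. □

## 3. A Bound on the Smoothing Bias

In §§3–5, we suppose that Assumptions 1 and 2 hold, and $C$ and $c$ denote positive absolute constants. Let $f$ be the density of $Y$, and let $\ell=\log f$, which is concave. For $t$ in the interior of the support of $Y$, let
$$g(t)=\mathrm E[D\mid Y=t],\qquad \sigma^2(t)=\mathrm{Var}[D\mid Y=t].$$
The conditional law is obtained by restricting $\rho$ to the hyperplane $\{Y=t\}$.

The representation of Hong (2009) now needs no further condition. We verify this in the appendix.

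**Lemma 2.** *For every $\alpha\in(0,1)$, $q'_\alpha(\theta)=g(q)$.*

The bias of a local linear estimator of $g(q)$ depends on how far $g$ is from an affine function. The next theorem bounds this distance by the corresponding distance for $\ell$. Let $\psi(x)=x\log(e^2/x)$, with $\psi(0)=0$. This function increases on $[0,1]$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $t_0,t_1$ be interior points of the support of $Y$, let $t=(1-s)t_0+st_1$ with $0\le s\le1$, and let*
$$\Delta=\ell(t)-(1-s)\ell(t_0)-s\ell(t_1).$$
*Then*
$$\sigma(t)\ge e^{-\Delta/2}(1-s)\sigma(t_0).\tag{1}$$
*If $\Delta\le1$, then also*
$$|g(t)-(1-s)g(t_0)-sg(t_1)|\le3\sigma(t)\psi(\Delta).\tag{2}$$

**Proof.** If $D$ is an affine function of $Y$, both claims are trivial. Otherwise, $(Y,D)$ has a log-concave density $p$ in the plane.

Let $Q_i$ be the quantile function of $D$ given $Y=t_i$. By (F2), it is continuously differentiable on $(0,1)$, and
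$$p(t_i,Q_i(u))\,Q_i'(u)=f(t_i).$$
Put $Q=(1-s)Q_0+sQ_1$. Log-concavity of $p$ and the arithmetic–geometric mean inequality give
$$p(t,Q(u))\,Q'(u)\ge f(t_0)^{1-s}f(t_1)^s=e^{-\Delta}f(t).$$
Let $\nu$ be the law of $D$ given $Y=t$, and let $\mu$ be the law of $Q(U)$, where $U$ is uniform on $(0,1)$. After a change of variables, the last inequality reads
$$\nu\ge e^{-\Delta}\mu.\tag{3}$$
Hence $\sigma^2(t)\ge e^{-\Delta}\mathrm{Var}[Q(U)]$. Both $Q_i$ increase, so $Q_0(U)$ and $Q_1(U)$ have nonnegative covariance. This proves (1).

The measure $r=\nu-e^{-\Delta}\mu$ satisfies $0\le r\le\nu$ and has mass $1-e^{-\Delta}\le\Delta$. The mean of $\mu$ is $(1-s)g(t_0)+sg(t_1)$, and the mean of $\nu$ is $g(t)$. Therefore, by (F3),
$$\begin{aligned}
e^{-\Delta}|g(t)-(1-s)g(t_0)-sg(t_1)|
&\le\int|y-g(t)|\,r(dy)\\
&\le\int_0^\infty\min\{\Delta,e^{1-x/\sigma(t)}\}\,dx=\sigma(t)\psi(\Delta).
\end{aligned}$$
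Because $e^\Delta<3$, (2) follows. □

**Remarks.** (1) We call $\Delta$ the *deficit*. It is the deficit in the Prékopa–Leindler inequality, and (3) is a pointwise form of the transport proof of that inequality. General stability results compare the sections themselves at order $\sqrt\Delta$ (Figalli et al. 2025). Our rates need the nearly linear order in (2).

(2) The logarithm in (2) is necessary. Take $p(t,y)\propto e^{-y}$ on $\{0\le y\le R-|t|\}$, with $t_0=-1$, $t=0$ and $t_1=1$. As $R\to\infty$, we have $\sigma(0)\to1$ and $\Delta\sim(e-1)e^{-R}$, while the left side of (2) is asymptotic to $(e-1)Re^{-R}$.

## 4. From the Bias Bound to a Confidence Interval

We observe i.i.d. pairs $(Y_i,D_i)$, $i=1,\dots,n$, which are the data used by the IPA estimator. Let $L=\log(6n^2/\beta)$.

For an interval $I$, let $N(I)$ be the number of outputs in $I$. Order these observations by output, and split them into $\lfloor N(I)/2\rfloor$ disjoint consecutive pairs. Let $R(I)$ be the median of $|D_i-D_j|$ over these pairs. The following lemma is proved in the appendix.

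**Lemma 3.** *There is an event $\mathcal E$, of probability at least $1-\beta$, on which every interval $I$ satisfies*
$$\left|\sqrt{N(I)}-\sqrt{n\Pr\{Y\in I\}}\right|\le2\sqrt L,\tag{4}$$
*and every interval with $N(I)\ge17L$ satisfies*
$$\left|\frac1{N(I)}\sum_i[D_i-g(Y_i)]\right|\le5\max_i\sigma(Y_i)\sqrt{\frac L{N(I)}},\tag{5}$$
$$\tfrac18\min_i\sigma(Y_i)\le R(I)\le4\min_{y\in\mathbb R}\max_i\mathrm E[(D_i-y)^2\mid Y_i]^{1/2}.\tag{6}$$
*Here $i$ ranges over the observations with $Y_i\in I$.*

Let $T$ be the interval of all $t$ such that
$$\left|\sqrt{N((-\infty,t])}-\sqrt{n\alpha}\right|\le2\sqrt L,\qquad
\left|\sqrt{N((t,\infty))}-\sqrt{n(1-\alpha)}\right|\le2\sqrt L.$$
It contains the sample quantile $\hat q=Y_{(\lceil n\alpha\rceil)}$, and on $\mathcal E$ it contains $q$.

For each bandwidth $b\in\{2^k:k\in\mathbb Z\}$, form nine cells
$$J_j=\big(\hat q+(j-\tfrac12)b,\ \hat q+(j+\tfrac12)b\big],\qquad j=-4,\dots,4,$$
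with counts $N_j=N(J_j)$. The four outer cells measure curvature through
$$\hat\kappa=2\log\frac{(\sqrt{N_{-3}}+2\sqrt L)(\sqrt{N_3}+2\sqrt L)}{(\sqrt{N_{-4}}-2\sqrt L)(\sqrt{N_4}-2\sqrt L)}.$$
We call $b$ *admissible* if $T\subset J_0$, all $N_j\ge17L$, and $0\le\hat\kappa\le1$.

For an admissible $b$, let $(\bar Y_\pm,\bar D_\pm)$ be the means of the observations in $J_{\pm1}$, and let $\hat g$ be the line through these two points. Define
$$I_b=\hat g(T)+[-r_b,r_b],\qquad
r_b=336\,R(J_0)\left\{\psi(\hat\kappa)+\sqrt{\frac L{\min(N_{-1},N_1)}}\right\}.\tag{7}$$
Our interval $I_n(\alpha)$ is the intersection of the $I_b$ over all admissible bandwidths. It is $\mathbb R$ if there are none.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. On $\mathcal E$, $q'_\alpha(\theta)\in I_n(\alpha)$ for all $\alpha\in(0,1)$.*

**Proof.** Fix an admissible $b$. Let $M_j=\Pr\{Y\in J_j\}$, which is positive by (4), and let
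$$\kappa=\log\frac{M_{-3}M_3}{M_{-4}M_4}.$$
Then $\kappa\le\hat\kappa$, again by (4).

Let $[t_-,t_+]$ be the closure of $J_{-2}\cup\dots\cup J_2$, and let $\ell'_+$ and $\ell'_-$ denote right and left derivatives. Comparing $f(t+b)$ with $f(t)$ by concavity of $\ell$ gives
$$M_{-3}\ge M_{-4}\,e^{b\ell'_+(t_-)},\qquad M_4\le M_3\,e^{b\ell'_-(t_+)}.$$
Thus the slopes of $\ell$ on $[t_-,t_+]$ differ by at most $\hat\kappa/b$. A deficit equals $s(1-s)|t_1-t_0|$ times a difference of two secant slopes. Hence it is at most $\hat\kappa$ whenever $t_0,t_1\in[t_-,t_+]$ and $|t_1-t_0|\le4b$.

Let $J$ be the closure of $J_{-1}\cup J_0\cup J_1$. For $t,t'\in J$, the point $t''=t'+(t'-t)/3$ lies in $[t_-,t_+]$. Moreover, $|t''-t|\le4b$ and $t'=t/4+3t''/4$. By (1),
$$\sigma(t)\le4\sqrt e\,\sigma(t')\le7\sigma(t').$$
Together with (6), this gives $\sigma_*:=\sup_J\sigma\le56R(J_0)$.

Let $g_0$ be the affine function that agrees with $g$ at the ends of $J$. By (2), $|g-g_0|\le3\sigma_*\psi(\hat\kappa)$ on $J$. Then (5) gives
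$$|\bar D_\pm-g_0(\bar Y_\pm)|\le3\sigma_*\psi(\hat\kappa)+5\sigma_*\sqrt{L/N_{\pm1}}.$$
Because $q\in T\subset J_0$, it lies between $\bar Y_-$ and $\bar Y_+$. Therefore,
$$|\hat g(q)-g(q)|\le6\sigma_*\psi(\hat\kappa)+5\sigma_*\sqrt{L/\min(N_{-1},N_1)}\le r_b.$$
Lemma 2 completes the proof. □

To cover the sensitivities to $k$ parameters simultaneously, replace $\beta$ by $\beta/k$. This adds only $\log k$ to $L$.

## 5. The Shortest Possible Length

Let $a=\min(\alpha,1-\alpha)$, $f_0=f(q)$ and $B=a/(3f_0)$. The positive function $u\mapsto f(q_u(\theta))$ is concave on $(0,1)$, because its derivative is $\ell'(q_u(\theta))$. It therefore lies in $[f_0/2,3f_0/2]$ when $|u-\alpha|\le a/2$. Consequently,
$$f_0/2\le f(t)\le3f_0/2\qquad\text{for }|t-q|\le B.\tag{8}$$

Define
$$\Delta(b)=\ell(q)-\frac{\ell(q-b)+\ell(q+b)}2,\qquad
\omega_n=\min_{0<b\le B}\max\left\{\Delta(b),\frac1{\sqrt{nf_0b}}\right\},\tag{9}$$
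where $n$ may be any positive real number. The quantity $\omega_n$ depends on the model only through $f$.

The function $\Delta(b)$ is convex and nondecreasing, with $\Delta(0)=0$ and $\Delta(B)\le\log2$. Hence $\Delta(b)\le b/B$. For $na\ge3$, the choice $b=B(3/(na))^{1/3}$ gives the upper bound in
$$(3/(na))^{1/2}\le\omega_n\le(3/(na))^{1/3},\tag{10}$$
and the constraint $b\le B$ gives the lower bound. Three cases are of particular interest.

- If $\ell$ has a kink at $q$, then $\omega_n$ is of order $n^{-1/3}$.
- If $\Delta(b)=O(b^2)$, then $\omega_n=O(n^{-2/5})$. This holds for almost every $\alpha$, because a concave function has a second-order expansion almost everywhere.
- If $\ell$ is affine near $q$, then $\omega_n$ is of order $n^{-1/2}$.

We measure the local scale of the pathwise derivative by
$$S^2=\sup_{|t-q|\le B}\mathrm E[(D-g(q))^2\mid Y=t].$$
The procedure uses neither $S$ nor $\omega_n$.

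**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, on $\mathcal E$, every $\alpha$ with $na\ge CL$ satisfies*
$$\operatorname{length}I_n(\alpha)\le C\,S\,\omega_n\sqrt L\,\log n.$$

**Proof.** Put $x=L/(na)$, which we may take below any fixed absolute constant. Let $\omega=\omega_{n/L}$, so that $\omega\le\sqrt L\,\omega_n$. Define $b_*=L/(nf_0\omega^2)$. By (9) and (10),
$$\Delta(b_*)\le\omega,\qquad \sqrt{3x}\le\omega\le(3x)^{1/3},\qquad (3x)^{1/3}B\le b_*\le B.$$
Choose a dyadic $b\in(b_*/20,b_*/10]$. We first show that it is admissible.

By (4), each $t\in T$ satisfies $|F(t;\theta)-\alpha|\le Ca\sqrt x$. Then (8) gives
$$|t-q|\le CB\sqrt x\qquad(t\in T).\tag{11}$$
For small $x$, it follows that $T\subset J_0$ and that all nine cells lie within $b_*/2$ of $q$. By (8), $nM_j\ge L/(40\omega^2)$. Hence (4) yields
$$N_j\ge cL/\omega^2\ge17L,\qquad 0\le\kappa\le\hat\kappa\le\kappa+C\omega.$$

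Let $\tau=\ell'_+(q-b_*/2)-\ell'_-(q+b_*/2)$. Comparing neighboring cells gives $\kappa\le b\tau$. Also,
$$2\Delta(b_*)=\int_0^{b_*}[\ell'(q-s)-\ell'(q+s)]\,ds\ge b_*\tau/2.$$
Thus $\hat\kappa\le C\omega\le1$, and $b$ is admissible. Inequality (6) gives $R(J_0)\le4S$. Since $\omega\ge n^{-1/2}$, we obtain $r_b\le CS\omega\log n$.

It remains to bound the length of $\hat g(T)$. Let $t=q+sB$, with $0\le s\le2b/B\le1/5$. By concavity, the deficit at $t$ with endpoints $q$ and $q+B$ is at most $2s\Delta(B)\le2s$. Since $|g(q+B)-g(q)|\le S$, Theorem 1 gives
$$|g(t)-g(q)|\le sS+3S\psi(2s)\le CS(b/B)\log n.$$
The same bound holds to the left of $q$. Both $J_{\pm1}$ lie within $2b$ of $q$, and $\bar Y_+-\bar Y_-\ge b$. By (5), the absolute slope of $\hat g$ is therefore at most
$$CS\left(\frac{\log n}B+\frac\omega b\right).$$
Multiply this by the length of $T$ from (11). As $\sqrt x\le\omega$ and $B\sqrt x\le Cb$, the product is at most $CS\omega\log n$. □

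The next theorem shows that $\omega_n$ is the correct benchmark for every output density.

**Theorem 4.** *Let $f$ be any log-concave density, let $\beta\le1/4$, and let $na\ge3$. Let $P_0$ be the law of $(Y,D)$ under which $Y$ has density $f$ and $D$ is an independent variable with density $e^{-|y|}/2$, so that $S=\sqrt2$. Then any interval that uses $n$ i.i.d. pairs and is valid under Assumptions 1 and 2 has length at least $c\,\omega_n$ with $P_0$-probability at least $1/4$.*

**Proof.** Every log-concave planar density is the law of $(Y,D)$ in the model $X_1+\theta X_2$ at $\theta=0$. We construct such a law close to $P_0$.

Write $V=-\ell$, $\omega=\omega_n\le1$ and $b=1/(nf_0\omega^2)\le B$. By (9), either $\Delta(b)=\omega$ or $b=B$. We claim that there is a function $\phi\ge0$ such that $V+\phi$ is convex and
$$\phi\ge\omega/2\ \text{ on }[q-b/2,q+b/2],\qquad
\mathrm E[\phi(Y)^k]\le Cf_0b\,\omega^k\quad(k=1,2).\tag{12}$$

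If $\Delta(b)=\omega$, let $V+\phi$ be $V$ with its graph on $[q-b,q+b]$ replaced by the chord. On that interval $\phi$ is concave, vanishes at the ends, and equals $\omega$ at $q$. Thus $\phi\le2\omega$, and (12) follows from concavity and (8).

If $b=B$ and $\alpha\ge1/2$, take $\phi(t)=\omega(t-q+B)^+/B$. The survival function of $Y$ is log-concave, so $\Pr\{Y>q+s\}\le ae^{-s/(3B)}$ for $s\ge0$. This and (8) give (12). If $\alpha<1/2$, reflect the construction about $q$.

For a small absolute constant $\epsilon\le1/2$, let $P_1$ have density
$$\frac{f(t)}{2A}\exp\{-\epsilon\phi(t)-|y-\epsilon\phi(t)|\},\qquad A=\mathrm E[e^{-\epsilon\phi(Y)}].$$
Up to a constant, its negative logarithm is
$$\max\{V(t)+y,\ V(t)+2\epsilon\phi(t)-y\},$$
which is convex. Under $P_1$, the conditional mean of $D$ given $Y=t$ is $\epsilon\phi(t)$.

The two output laws differ in total variation by at most $1-A\le\epsilon\mathrm E\phi(Y)$, which is less than $f_0b/4$ for small $\epsilon$. By (8), the new quantile lies within $b/2$ of $q$. Thus the sensitivity is at least $\epsilon\omega/2$ under $P_1$, whereas it is zero under $P_0$.

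Shifting the Laplace law by $m\ge0$ costs $m+e^{-m}-1\le m^2/2$ in relative entropy. Therefore,
$$\mathrm{KL}(P_0\|P_1)\le\epsilon\mathrm E\phi+\log A+\tfrac12\epsilon^2\mathrm E\phi^2
\le\epsilon^2\mathrm E\phi^2\le C\epsilon^2/n.$$
For small $\epsilon$, Pinsker's inequality and Lemma 1 give the result. □

**Remark.** The order $n^{-2/5}$ is also necessary at every nonsingular normal law of $(Y,D)$. Let $z$ be the standardized residual of $D$ on $Y$, and let $\chi$ be a smooth bump with $\chi(0)=1$. Multiply the density by
$$1+\epsilon b^2\chi((t-q)/b)\sin z,\qquad b=n^{-1/5}.$$
The Hessian of the log-density changes by $O(\epsilon)$, so log-concavity persists for small $\epsilon$. The output law is unchanged, and $g(q)$ moves by $\epsilon b^2\sigma(q)e^{-1/2}$. The chi-squared divergence is $O(\epsilon^2b^5)$, so Lemma 1 applies.

## 6. An Interval for Convex Models

We now suppose that Assumptions 1 and 3 hold. Constants in this section may depend on the model and on $\theta$, $\alpha$ and $\beta$.

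For this class, the pairs $(Y_i,D_i)$ are not enough. Let $h_0=e^X$, with $X$ standard normal. Let $\lambda(x)$ be the secant line of $e^x$ over an interval of length $\epsilon$ centered at the $\alpha$-quantile of $X$. The convex model $\max\{e^X,\lambda(X)+\Lambda\theta\}$ has sensitivity $\Lambda$ at $\theta=0$. Yet its pair $(Y,D)$ agrees with that of $h_0$ with probability $1-O(\epsilon)$. As in §2, every valid interval based on these pairs has infinite expected length under $h_0$.

We therefore run the model at neighboring parameters. The set $\{(t,\theta,x):h(\theta,x)\le t\}$ is convex, so (F1) gives Prékopa's conclusion that
$$G(t,\theta)=\log F(t;\theta)\quad\text{is jointly concave}.\tag{13}$$
In particular, $q_\alpha$ is convex, because $\{G\ge\log\alpha\}$ is its epigraph.

### 6.1. The Procedure

*Step 1.* Make $n$ independent runs at $\theta$. Form the usual order-statistic interval $[t_-,t_+]$ for $q$, with coverage at least $1-\beta/2$ and ranks $n\alpha\pm O(\sqrt n)$. With $\delta_n$ specified below, set
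$$\delta=\max\{2(t_+-t_-),\delta_n\},\qquad z_0=\left(\frac{t_-+t_+}2,\theta\right),\qquad z_j^\pm=z_0\pm\delta e_j\quad(j=1,2).$$

*Step 2.* Given Step 1, generate $n$ i.i.d. copies of a vector $Z$, indexed by these five points, with $0\le Z(z)\le1$ and $\mathrm EZ(z)=F(z)$. We consider two ways to do so.

- **Black-box sampling.** Take $Z(t,\theta')=1\{h(\theta',X)\le t\}$, using the same $X$ at all five points. Set $\delta_n=n^{-1/3}$. The total cost is $4n$ runs.

- **Ray sampling.** This requires a known $\rho$. Set $\delta_n=n^{-1/2}$. Let $x_0$ be the first input of Step 1 whose output is below $t_-$, and check that $h(\theta',x_0)\le t$ at all five points $(t,\theta')$. Draw a fresh $X$ and an independent uniform variable $U$, and let $\xi=(X-x_0)/|X-x_0|$. Let $Q_\xi$ be the quantile function of the density proportional to $r^{d-1}\rho(x_0+r\xi)$ on $r>0$. Take
$$Z(t,\theta')=\frac1n\sum_{k=1}^n1\left\{h\left(\theta',x_0+Q_\xi\left(\frac{k-U}n\right)\xi\right)\le t\right\}.\tag{14}$$
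This is stratified sampling of the radius given the direction, so it is unbiased. By convexity, the indicators are nonincreasing in $k$. Binary search therefore evaluates (14) exactly in $\lceil\log_2(n+1)\rceil$ runs. The total cost is $O(n\log n)$ runs.

*Step 3.* For a sample of a variable $W$, with mean $\bar W$ and unbiased sample variance $s_W^2$, let
$$\varepsilon(W)=\sqrt{\frac{2s_W^2\log(24/\beta)}n}+\frac{14\log(24/\beta)}{3(n-1)}.$$
Put $W_0=Z(z_0)$ and $W_j^\pm=Z(z_j^\pm)-Z(z_0)$, and define
$$l_j^\pm=\min_{|y-\bar W_0|\le\varepsilon(W_0)}\log\left(1+\frac{\bar W_j^\pm-\varepsilon(W_j^\pm)}y\right),$$
$$p_j=\frac{l_j^+-l_j^-}2,\qquad w=\max_{j=1,2}\frac{|l_j^++l_j^-|}2.$$
If $p_1>4w$, report
$$\hat I_n=\{-y_2/y_1:\ |y_j-p_j|\le4w,\ j=1,2\}.\tag{15}$$

We report $\mathbb R$ if $p_1\le4w$, if a check fails, or if a step is undefined. This includes the cases where $\theta+\delta$ or $\theta-\delta$ lies outside $\Theta$, and where $\bar W_0\le\varepsilon(W_0)$.

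**Theorem 5.** *Under Assumptions 1 and 3, $\hat I_n$ is valid for either sampling method, at every $\theta$, $\alpha$ and $n$.*

**Proof.** Suppose that $W$ takes values in an interval of length two. The empirical Bernstein inequality (Maurer and Pontil 2009, Theorem 4) states that each of the bounds $\mathrm EW\le\bar W+\varepsilon(W)$ and $\mathrm EW\ge\bar W-\varepsilon(W)$ fails with probability at most $\beta/12$. We use four lower bounds for the $W_j^\pm$ and both bounds for $W_0$.

Thus, outside an event of probability $\beta$, either we report $\mathbb R$ or
$$|(q,\theta)-z_0|\le\delta/4,\qquad G(z_j^\pm)-G(z_0)\ge l_j^\pm.$$
In the second case, consider the concave function
$$H(y)=G(z_0+\delta y)-G(z_0)-p_1y_1-p_2y_2.$$
It satisfies $H(0)=0$ and $H(\pm e_j)\ge-w$. Hence $H\ge-w$ on the diamond $\|y\|_1\le1$. Concavity also gives $H(y)\le-H(-y)\le w$ there.

Comparing with secants of length $1/2$, we see that the one-sided partial derivatives of $H$ are at most $4w$ in absolute value on $\|y\|_1<1/2$.

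For $\theta'$ near $\theta$, continuity of $q_\alpha$ keeps $(q_\alpha(\theta'),\theta')$ in the corresponding region around $z_0$. There $G$ is continuous, so $G(q_\alpha(\theta'),\theta')=\log\alpha$. Moving from $(q,\theta)$ to this point along two coordinate segments gives
$$y_1[q_\alpha(\theta')-q]+y_2(\theta'-\theta)=0$$
for some $y_1,y_2$ with $|y_j-p_j|\le4w$. Every sufficiently short difference quotient of $q_\alpha$ therefore lies in the closed interval (15). □

### 6.2. Rates of Convergence

**Theorem 6.** *Suppose that Assumptions 1 and 3 hold, and that $h(\theta,X)$ has a continuous distribution for every $\theta\in\Theta$. Then the following hold for Lebesgue-almost every $(\theta,\alpha)$.*

*(a) With ray sampling, $\hat I_n$ has length $O_P(n^{-1/2})$.*

*(b) If $\mathrm E[h(\theta',X)^2]<\infty$ for every $\theta'\in\Theta$, then with black-box sampling $\hat I_n$ has length $O_P(n^{-1/3})$.*

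**Proof.** The function $G$ is finite near $z_*=(q,\theta)$, because $q_{\alpha/2}$ is continuous and $q_{\alpha/2}(\theta)<q$.

Alexandrov's theorem states that a finite concave function has a second-order expansion almost everywhere (Evans and Gariepy 1992, §6.4). For each $\theta$, the map $t\mapsto F(t;\theta)$ is locally Lipschitz where it is positive, so it sends null sets to null sets. Hence, for almost every $(\theta,\alpha)$,
$$G(z_*+z)=G(z_*)+\nabla G(z_*)^\top z+O(|z|^2).\tag{16}$$
Moreover, $\partial_tG(z_*)>0$, because $G(\cdot,\theta)$ is concave and has not reached its supremum at $q$.

It follows that $t_\pm=q+O_P(n^{-1/2})$. Thus $\delta_n\le\delta=O_P(\delta_n)$, and all five points lie within $O_P(\delta)$ of $z_*$.

Let $v$ be the largest second moment of the $W_j^\pm$, conditional on Step 1. We show below that $v=O_P(\delta^2)$ in case (a) and $v=O_P(\delta)$ in case (b). In both cases,
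$$\sqrt{v/n}+1/n=O_P(\delta^2).$$
So $\bar W_j^\pm-\varepsilon(W_j^\pm)$ differs from $F(z_j^\pm)-F(z_0)$ by $O_P(\delta^2)$. The latter difference is $O_P(\delta)$, and every $y$ in the definition of $l_j^\pm$ equals $F(z_0)+O_P(n^{-1/2})$. With (16), this gives
$$l_j^\pm=\pm\delta\,\partial_jG(z_*)+O_P(\delta^2).$$
Hence $p_j=\delta\,\partial_jG(z_*)+O_P(\delta^2)$ and $w=O_P(\delta^2)$. The length of (15) is then $O_P(\delta)$. It remains to bound $v$.

*(a)* Regard the inputs of Step 1 as the start of one infinite sequence. With probability tending to one, $x_0$ is the first member of that sequence whose output is below $q$. Almost surely, this member lies in the interior of $\mathcal X$. The constants below may depend on it.

For $z=(t,\theta')$, let
$$K(z)=\{x-x_0:\ x\in\mathcal X,\ h(\theta',x)\le t\}.$$
There is $c>0$ such that $0\in K(z)$ whenever $|z-z_*|\le2c$. In particular, the check in Step 2 succeeds with probability tending to one.

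Let $z\ne z'$ lie within $c$ of $z_*$, and extend the segment from $z$ beyond $z'$ by a distance $c$. Joint convexity gives
$$(1+|z-z'|/c)^{-1}K(z)\subset K(z').$$
The same holds with $z$ and $z'$ exchanged. Thus, along every ray, the radii of the two sets differ by a factor of at most $1+|z-z'|/c$.

Given $\xi$, the density of the logarithm of the radius at $\log r$ is
$$\frac{r^d\rho(x_0+r\xi)}{\int_0^\infty s^{d-1}\rho(x_0+s\xi)\,ds}.$$
By (F2), this is bounded uniformly in $r$ and $\xi$. Also, (14) is within $1/n$ of the conditional probability that it estimates. Therefore $|Z(z)-Z(z')|\le C|z-z'|+2/n$, which gives $v=O_P(\delta^2)$.

*(b)* Fix $\delta_0>0$ with $\theta\pm\delta_0\in\Theta$, and let
$$k=1+\delta_0^{-1}\max_\pm|h(\theta\pm\delta_0,X)-Y|.$$
Then $\mathrm Ek^2<\infty$. By convexity, $|h(\theta',X)-Y|\le k|\theta'-\theta|$ for $|\theta'-\theta|\le\delta_0$. If all five points lie within $r\le\delta_0$ of $z_*$, their indicators agree unless $|Y-q|\le2kr$.

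For $j\ge0$, let
$$m_j(t)=\sup_{s>0}s^{-1}\Pr\{|Y-t|\le s,\ 2^j\le k<2^{j+1}\}.$$
By the Hardy–Littlewood maximal inequality, $\{m_j>y\}$ has Lebesgue measure at most $C4^{-j}/y$. Take $y=3^{-j}$ and apply the Borel–Cantelli lemma. This shows that $\sum_j2^jm_j(t)<\infty$ for almost every $t$, and hence at $t=q$ for almost every $\alpha$. For these $\alpha$,
$$\Pr\{|Y-q|\le2kr\}\le4r\sum_j2^jm_j(q)=O(r).$$
This gives $v=O_P(\delta)$. □

The order in part (b) cannot be improved, even if each replication reveals its entire sample path. Consider
$$h_0(\theta,X)=e^{X_1}+X_2^2+\theta X_2+\theta^2,\qquad|\theta|<1,\tag{17}$$
where $X_1$ is standard normal and $X_2$ is independent and uniform on $[-1,1]$.

**Theorem 7.** *Fix $|\theta_0|<1$, $0.9\le\alpha<1$ and $\beta\le1/4$. Suppose that an interval for $q'_\alpha(\theta_0)$ uses only $n$ independent paths $\theta\mapsto h(\theta,X_i)$, and is valid under Assumptions 1 and 3. Then, under (17), its length is at least $cn^{-1/3}$ with probability at least $1/4$, where $c>0$ depends only on $\theta_0$ and $\alpha$.*

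**Proof.** Let $q$ be the quantile of (17) at $\theta_0$. The last three terms of (17) sum to a number in $[0,3]$, and $q>3.5$. Choose a smooth $\chi$ supported in $[-1,1]$, with $\chi(0)=0$ and $\chi'(0)=1$. Put $b=n^{-1/3}/4$ and
$$h_1(\theta,x)=h_0(\theta,x)+\epsilon b^2x_2\,\chi\left(\frac{h_0(\theta_0,x)-q}b\right).$$
On the support of the perturbation, $1/4\le e^{x_1}\le q+1/4$. There the Hessian of $h_0$ has eigenvalues at least $1/4$, while that of the perturbation is $O(\epsilon)$. Thus $h_1$ is convex for a small $\epsilon$ that does not depend on $n$.

In either model, the path equals $Y+(\theta-\theta_0)X_2+\theta^2-\theta_0^2$, where $Y$ is the output at $\theta_0$. It is therefore determined by $(Y,X_2)$. Given $X_2=x_2$, the new output is the image of the old one under
$$t\mapsto t+\epsilon b^2x_2\chi((t-q)/b).$$
This increasing map fixes $q$, so the quantile at $\theta_0$ is unchanged.

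Let $f_i(t\mid x_2)$ be the conditional output density under $h_i$. For $|t-q|\le1/4$, the density $f_0(t\mid x_2)$ is smooth and bounded away from zero. The ratio $f_1/f_0$ is $1+O(\epsilon b)$ on $[q-b,q+b]$, and the densities agree elsewhere. Hence the chi-squared divergence for one path is $O(\epsilon^2b^3)$. For small $\epsilon$, the laws of the $n$ paths are within $1/4$ in total variation.

Implicit differentiation shows that the sensitivity under $h_i$ is
$$2\theta_0+\frac{\mathrm E[X_2f_i(q\mid X_2)]}{\mathrm E[f_i(q\mid X_2)]},
\qquad\text{where}\quad f_1(q\mid x_2)=\frac{f_0(q\mid x_2)}{1+\epsilon bx_2}.$$
The two sensitivities therefore differ by $\epsilon b\,\mathrm{Var}_0(X_2\mid Y=q)+O(\epsilon^2b^2)$. This variance is positive, and Lemma 1 completes the proof. □

## 7. Examples

### 7.1. Portfolios

The return of a portfolio is linear in the asset returns. Theorems 2 and 3 apply at every nonzero portfolio when these returns have a joint log-concave density, and the density need not be known. This includes the normal portfolio in §7.1 of Hong (2009). For that example, Theorem 3 and the remark after Theorem 4 show that the optimal length is $n^{-2/5}$ up to logarithms.

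### 7.2. Activity Networks and Recourse Costs

Let the duration of activity $j$ be $\exp(X_j+\theta c_j)$, where $c_j$ indicates whether that activity is rescaled. The project completion time is a maximum of sums of these terms, so it satisfies Assumption 3.

Assumption 1 then concerns the logarithms of the durations. It holds for independent gamma, Weibull, uniform or Pareto durations, with any shape parameters, and for nonsingular multivariate lognormal durations. Ties between critical paths need no separate treatment.

Assumption 3 also holds for a finite-valued recourse cost $\min\{c^\top y:Wy\ge X-\theta v\}$.

## 8. Discussions on Steady-State Quantile Sensitivities

Consider a first-come-first-served single-server queue that is stable for every $\theta\in\Theta$. Let the service times be $e^{\theta+X_j}$ and the interarrival times be $A_j$. Suppose that $(X_j)$ and $(A_j)$ are independent i.i.d. sequences with log-concave densities. The stationary sojourn time is
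$$h(\theta)=\sup_{k\ge0}\left\{\sum_{j=0}^ke^{\theta+X_j}-\sum_{j=1}^kA_j\right\}.\tag{18}$$

Restricting the supremum to $k\le m$ gives a convex model. Its distribution function decreases to that of (18) as $m\to\infty$, so (13) holds in the steady state. The paths (18) are also convex in $\theta$.

For black-box sampling, our proofs use Assumptions 1 and 3 only through these two properties. Theorem 5 therefore applies to independent replications of (18). So does Theorem 6(b), when the sojourn time is continuous with finite variance. This covers the sensitivity of the $M/M/1$ quantile to the mean service time.

This argument requires exact stationary replications with common inputs. It does not give a finite-sample interval from a single dependent run.

## 9. Conclusions

For linear and convex models with log-concave inputs, the data can bound the bias of a quantile sensitivity estimate. The resulting intervals are valid at every sample size. For linear models, we have identified the optimal length for every log-concave output density, in the worst case over models and up to logarithmic factors. For convex models with continuous output, the almost-everywhere length is $O_P(n^{-1/3})$ from black-box replications with finite variance, which is optimal in general. It improves to $O_P(n^{-1/2})$, at the cost of $O(n\log n)$ runs, when the input density is known and the inputs can be chosen.

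The results have limits. The constants in (7) are very conservative, and we report no numerical experiments. The length bounds of Theorem 6 are asymptotic and hold almost everywhere. Models that are neither linear nor jointly convex, such as the capacitated production-inventory system of Hong (2009), are not covered.

## Appendix

**Proof of Lemma 2.** After an affine change of coordinates, we may write $X=(Y,X')$. Let $D(t,x')$ be the affine function that gives $D$. Fix $c\in\mathbb R$. For small $\eta$, the event $h(\theta+\eta,X)\le q+\eta c$ has the form $Y\le t_\eta(X')$, where
$$t_\eta(x')=q+\eta[c-D(q,x')]+o(\eta)(1+|x'|).$$
The hyperplane $\{Y=q\}$ meets the interior of the convex set $\mathcal X$. Hence $\rho$ is continuous at $(q,x')$ for almost every $x'$. By (F2) and dominated convergence,
$$\frac{F(q+\eta c;\theta+\eta)-\alpha}\eta
=\int\frac1\eta\int_q^{t_\eta(x')}\rho(t,x')\,dt\,dx'
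\longrightarrow f(q)[c-g(q)].$$
Since $f(q)>0$, choosing $c$ on either side of $g(q)$ shows that $[q_\alpha(\theta+\eta)-q]/\eta\to g(q)$. □

**Proof of Lemma 3.** A binomial variable $N$ with mean $m$ satisfies
$$\Pr\{|\sqrt N-\sqrt m|>\sqrt L\}\le2e^{-L}$$
(Okamoto 1958). Apply this to the at most $n^2$ intervals whose endpoints are quantiles of $Y$ at levels in $\{0,1/n,\dots,1\}$. Any interval can be approximated from inside and outside by such intervals, or by the empty set, with an error of at most two in the expected count. Since $L\ge2$, (4) fails with probability at most $2n^2e^{-L}$.

Now condition on all outputs. The $D_i$ are then independent and log-concave, and the intervals determine at most $n^2$ nonempty blocks of observations. Fix a block of size $N\ge17L$, and let $\bar\sigma=\max_i\sigma(Y_i)$.

By (F3), $\mathrm E|D_i-g(Y_i)|^k\le e\,k!\,\bar\sigma^k$. Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) then bounds the left side of (5) by
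$$2\sqrt e\,\bar\sigma\sqrt{L/N}+\bar\sigma L/N\le5\bar\sigma\sqrt{L/N},$$
except with probability $2e^{-L}$.

For each pair in the block, $|D_i-D_j|$ falls below the left side of (6) with probability at most $1/4$, by the density bound in (F3). It exceeds the right side with probability at most $1/4$, by Chebyshev's inequality. There are at least $8L$ independent pairs. By Hoeffding's inequality, their median violates each bound with probability at most $e^{-L}$.

The total failure probability is at most $6n^2e^{-L}=\beta$. □
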